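# Proximal Approximate Cross-validation: Sharp Limits for Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal approximate cross-validation (ProxACV) replaces each leave-one-out refit by one proximal Newton step. For arbitrary convex penalties it reproduces the cross-validation (CV) score to within $O(n^{-2})$, yet the selected estimators are only known to agree to within $O(n^{-1/2})$, the size of the sampling error. Wilson, Kasy and Mackey left open whether their $O(1/n)$ bound for smooth penalties can be recovered under a separation condition or for random data. We show that it cannot. (i) For one fixed, separated problem with coin-flip data, the selected estimators are $\Theta(n^{-1/2})$ apart with probability exponentially close to one, and no higher-order expansion removes the obstruction. (ii) Every data distribution with finite fourth moment and nonzero variance admits problems with selection error $\Omega(n^{-5/8})$. (iii) For Gaussian sufficient statistics of rank at most three, the error is $O(n^{-5/8})$ for every convex penalty, so the exponent $5/8$ is sharp.

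## 1 Introduction

An approximation to cross-validation can be judged by the scores it reports (*assessment*) or by the model it picks (*selection*). Most theory for approximations based on a Newton step from the full-data fit concerns assessment (Beirami et al., 2017; Giordano et al., 2019; Rad and Maleki, 2020).

Wilson, Kasy and Mackey (2020), henceforth WKM, also bound the distance between the selected estimators. For smooth penalties whose minimizer is separated from that of the loss, their bound is $O(1/n)$, which is negligible next to sampling error. For ProxACV, their method for arbitrary convex penalties, it is only $O(n^{-1/2})$. Their Sec. 4.2 names two possible routes to a stronger bound: assume separation, or ask only for a probabilistic guarantee.

We prove three results on how far these routes lead.

- **No improvement holds in general, even when the routes are combined.** We construct a separated problem on which CV and ProxACV select estimators $\Theta(n^{-1/2})$ apart for *every* large, roughly balanced binary sample. The ProxACV choice is worse, by an amount of the order of the whole excess risk.
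- **No choice of data distribution restores the rate $1/n$.** Under a fourth-moment condition, the worst-case error is at least of order $n^{-5/8}$ with high probability.
- **The rate $n^{-5/8}$ is attained.** For Gaussian sufficient statistics we improve the WKM bound by a power of $n$, uniformly over convex penalties. In rank at most three this matches the lower bound.

**Notation.** Norms are Euclidean or operator norms, and $\mathbf e$ is the first basis vector. Positive constants $c,C$ may change between lines and never depend on $n$.

## 2 Exact and Proximal Cross-validation

We consider losses of exponential-family form, $\ell(z,\beta)=A(\beta)-\langle z,\beta\rangle$ with $z,\beta\in\mathbb R^d$. Given a penalty $\pi$, define
$$b(y,t)=\operatorname*{argmin}_\beta\ \ell(y,\beta)+t\pi(\beta). \tag{1}$$
For data $z_1,\dots,z_n$ with mean $\bar z$, put $y_i=\frac1{n-1}\sum_{j\ne i}z_j$ and $\lambda'=\frac n{n-1}\lambda$. In the normalization of WKM, the full-data and leave-one-out fits are
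$$\hat\beta(\lambda)=b(\bar z,\lambda),\qquad \hat\beta_{-i}(\lambda)=b(y_i,\lambda').$$
The proximal Newton fit $\tilde\beta_{-i}(\lambda)$ is defined like $\hat\beta_{-i}(\lambda)$, with $A$ replaced by its second-order Taylor polynomial at $\hat\beta(\lambda)$. The two criteria are
$$\mathrm{CV}(\lambda)=\frac1n\sum_i\ell(z_i,\hat\beta_{-i}(\lambda)),\qquad \mathrm{ProxACV}(\lambda)=\frac1n\sum_i\ell(z_i,\tilde\beta_{-i}(\lambda)).$$
Let $\lambda_{\rm CV}$ and $\lambda_{\rm PACV}$ minimize them over a set $\Lambda$. The selection error is
$$\mathrm{Gap}=\|\hat\beta(\lambda_{\rm PACV})-\hat\beta(\lambda_{\rm CV})\|.$$
Our lower bounds hold for every choice of minimizers, and our upper bound for every measurable choice.

### 2.1 Fit Comparison

The following lemma collects the estimates of WKM that we need.

**Lemma 1 (Fit comparison).** *Suppose Assump. 1 below holds, and let $Q=1+\frac1n\sum_i\|z_i\|^4$. Then, with $C$ depending only on $K$:*

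*(a) $\|b(y,t)-b(y',t)\|\le K\|y-y'\|$.*

*(b) If $t_1\le t_2$, then $\|b(y,t_2)-b(y,t_1)\|^2\le 2K\{\ell(y,b(y,t_2))-\ell(y,b(y,t_1))\}$.*

*(c) $\tilde\beta_{-i}=b(y_i+\rho_i,\lambda')$, where $\rho_i=\nabla A(\tilde\beta_{-i})-\nabla A(\hat\beta)-\nabla^2A(\hat\beta)(\tilde\beta_{-i}-\hat\beta)$.*

*(d) Both $\hat\beta_{-i}$ and $\tilde\beta_{-i}$ lie within $C(1+\|\bar z\|+\|z_i\|)/n$ of $\hat\beta$, and $b(\bar z,\lambda')$ lies within $C(1+\|\bar z\|)/n$ of $\hat\beta$.*

*(e) $|\mathrm{CV}(\lambda)-\ell(\bar z,\hat\beta(\lambda))|\le CQ/n$ and $|\mathrm{ProxACV}(\lambda)-\mathrm{CV}(\lambda)|\le CQ/n^2$.*

App. A gives the proof. One assumption serves for the whole paper.

**Assumption 1 ($K$-regular problem).** *We have $K^{-1}I\preceq\nabla^2A\preceq KI$, and $\nabla^2A$ is $K$-Lipschitz. The penalty $\pi:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $\beta_\pi$ with $\|\nabla A(\beta_\pi)\|\le K$. The set $\Lambda$ is closed in $[0,\infty]$ and contains $0$. If $\infty\in\Lambda$, then $\beta_\pi$ is unique, and all fits at $\lambda=\infty$ are defined to be $\beta_\pi$.*

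This implies Assumps. 1c, 2 and 3c of WKM, with constants controlled by $K$ and $Q$. Comparing either minimizer $\lambda\in\{\lambda_{\rm CV},\lambda_{\rm PACV}\}$ with $0$ and using (e) and (b) gives
$$\ell(\bar z,\hat\beta(\lambda))-\ell(\bar z,\hat\beta(0))\le CQ/n,\qquad \|\hat\beta(\lambda)-\hat\beta(0)\|^2\le CQ/n. \tag{2}$$
Hence $\mathrm{Gap}^2\le CQ/n$, which is the rate in Thm. 12 of WKM.

## 3 Failure Modes for Binary Data

### 3.1 Model Selection

A single problem attains this rate at every large sample size.

**Theorem 2 (ProxACV-CV selection failure).** *There are constants $c,C,K,n_0$ and a $K$-regular problem on $\mathbb R^2$, with $A\in C^\infty$, $\pi$ strongly convex and $\Lambda=[0,\infty]$, such that the following hold for every $n\ge n_0$ and every sample $z_1,\dots,z_n\in\{\pm\mathbf e\}$ with $\|\bar z\|\le c$.*

*(i) The problem is separated: $\|\hat\beta(0)-\hat\beta(\infty)\|\ge c$, and $\pi$ is differentiable at $\hat\beta(0)$ with $\|\nabla\pi(\hat\beta(0))\|\ge1/2$.*

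*(ii) The only minimizer of CV is $\lambda=0$, and $c/\sqrt n\le\mathrm{Gap}\le C/\sqrt n$.*

*(iii) If a test point $Z\in\{\pm\mathbf e\}$ has $\|\mathbb EZ\|\le1/2$, then*
$$\mathbb E_Z\,\ell(Z,\hat\beta(\lambda_{\rm PACV}))\ge\mathbb E_Z\,\ell(Z,\hat\beta(\lambda_{\rm CV}))+c/n.$$

The proof is in App. B. For independent coin flips with mean at most $c/2$ in absolute value, the conclusions hold with probability at least $1-2e^{-nc^2/8}$. The excess risk of the CV choice is then $O_P(1/n)$, so the loss in (iii) is of leading order.

The construction exploits the fact that CV is invariant under nonlinear changes of the parameter, whereas a Newton step is not. In suitable coordinates, regularization strictly increases *every* held-out loss. The increase is exponentially small when a kink of the penalty separates the two leave-one-out fits. Bending the coordinates makes the penalty convex. It also gives the Newton step an error of order $n^{-2}$, which reverses the comparison.

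The closest earlier example is Prop. 13 of WKM. On one chosen dataset it exhibits two values of $\lambda$ whose scores differ by $O(n^{-2})$ and whose fits are $\Theta(n^{-1/2})$ apart. There the loss is quadratic, so ProxACV and CV coincide, and the minimizers of the loss and penalty are not separated. In Thm. 2 the criteria actually disagree, under separation and on typical data.

### 3.2 Higher-order Approximations

Call a possibly randomized selection rule *path-local* if it uses only the data, the penalty, the path $\hat\beta(\cdot)$, and the values and derivatives of $A$, of any order, along that path. This class contains ProxACV and its infinitesimal jackknife and higher-order versions in WKM. (The regularized versions are understood to use a given bound on the Lipschitz constant.)

**Corollary 3 (Path-local selection failure).** *Let $(A,\pi)$ be as in Thm. 2. For each large $n$ there is a $2K$-regular problem $(A_n,\pi)$, with $A_n-A\to0$ in $C^m(\mathbb R^2)$ for every $m$, that has the following property. For every sample in Thm. 2 and every path-local rule, on at least one of the two problems the rule's estimator is, with probability at least $1/2$, at distance at least $c/\sqrt n$ from every CV-selected estimator.*

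App. C proves this by altering the loss only at points that no full-data path visits.

## 4 Model Selection for General Data

### 4.1 A Lower Bound for Every Distribution

Richer data can break the near ties behind Thm. 2. The next theorem limits the resulting gain.

**Theorem 4 (ProxACV-CV selection lower bound).** *Let the $z_i$ be i.i.d. from a law $P$ on $\mathbb R^d$ with finite fourth moment and covariance of rank $k$, where $1\le k\le d-2$. There is $K=K(P)$ with the following property. For every $\eta>0$ there is $c>0$ such that, for each large $n$, some $K$-regular problem with $\Lambda=[0,1]$ satisfies*
$$\mathbb P(\mathrm{Gap}\ge c\,n^{-5/8})\ge1-\eta.$$

Any nonconstant $z$ meets the rank condition once two zero coordinates are appended. The problem depends on $n$, but not on the sample, and its regularity constant is fixed.

The proof, in App. D, builds the penalty from nested convex sets so that the regularization path zigzags. Torralba (1996) and Bolte and Pauwels (2020) used this device to produce Tikhonov paths of infinite length. Here the sets must also keep CV nearly constant along the path for most samples.

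### 4.2 A Matching Guarantee for Gaussian Data

**Theorem 5 (Gaussian ProxACV-CV selection error).** *Let the $z_i$ be i.i.d. $N(\mu,\Sigma)$, with $\Sigma$ of rank $k\ge1$. For $n\ge2$, every $K$-regular problem satisfies*
$$(\mathbb E\,\mathrm{Gap}^2)^{1/2}\le C\begin{cases}n^{-5/8},&k\le3,\\ n^{-5/8}\sqrt{\log n},&k=4,\\ n^{-\frac12-\frac1{k+4}},&k\ge5,\end{cases}$$
*where $C$ depends only on $K$, $k$, $\|\mu\|$ and $\|\Sigma\|$.*

The theorem is proved in App. E and needs neither separation nor smoothness of $\pi$. Together with Thm. 4, it shows that for $1\le k\le\min(3,d-2)$ and every sufficiently large fixed $K$,
$$\sup_{K\text{-regular problems}}(\mathbb E\,\mathrm{Gap}^2)^{1/2}\asymp n^{-5/8}.$$
Some restriction on the form of the loss is necessary, since Thm. 2 applies to a loss that reads only the sign of a centered Gaussian observation.

A heuristic explains the exponent. If two fits differ in training loss by $\Delta/n$, the difference of their scores fluctuates by about $\Delta n^{-3/2}$. They therefore tie to within $n^{-2}$ with probability about $n^{-1/2}/\Delta$. A path has room for $1/\Delta$ such pairs, so ties are typical when $\Delta=n^{-1/4}$. Lemma 1(b) turns this into a distance $\sqrt{\Delta/n}=n^{-5/8}$.

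The proof bounds the probability that two minima nearly coincide. Belloni et al. (2024) prove such bounds for Gaussian vectors. Our scores are nonlinear functions of Gaussian data, so we use the integration-by-parts method of Malliavin calculus (Nualart, 2006), applied one scale at a time.

Other recent work answers different questions. Auddy et al. (2023), Bellec (2026) and Lin et al. (2026) study the accuracy of approximate scores for non-smooth penalties in high dimensions. Lyu et al. (2026) show that an approximate-CV penalty level for the graphical Lasso approaches the oracle level. Adusumilli et al. (2026) relate CV tuning of ridge and Lasso estimators to Stein's unbiased risk estimate, whose minimum they show to be generically well separated. To our knowledge, Thm. 5 is the first improvement on $n^{-1/2}$ that is uniform over convex penalties.

Our lower bounds use constructed penalties and noise-free coordinates, and they make no claim about a particular penalty such as $\ell_1$. We do not determine the exact Gaussian rate when $k\ge4$ or $k>d-2$.

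## A Proof of Lemma 1: Fit comparison

Part (a) follows from strong convexity, and (c) is the optimality condition for $\tilde\beta_{-i}$.

For (b), write $b_j=b(y,t_j)$. Optimality of the two fits gives $\pi(b_2)\le\pi(b_1)$. Combine this with
$$\ell(y,b_2)+t_1\pi(b_2)\ge\ell(y,b_1)+t_1\pi(b_1)+\|b_2-b_1\|^2/(2K).$$

For (d), let $w=\nabla A(\hat\beta)-\bar z$. Since $\ell(\bar z,\hat\beta)\le\ell(\bar z,\beta_\pi)$, we have $\|w\|\le K(K+\|\bar z\|)$. The optimality condition shows that $\hat\beta=b(\bar z-w/(n-1),\lambda')$, both for $A$ and for its Taylor polynomial. Now apply (a) to each.

Near these fits, $\|\nabla_\beta\ell(z_i,\cdot)\|\le C(1+\|\bar z\|+\|z_i\|)$. Also $\|\rho_i\|\le\frac K2\|\tilde\beta_{-i}-\hat\beta\|^2$. Thus (e) follows from (a), (c) and (d). ∎

## B Proof of Thm. 2: ProxACV-CV selection failure

We identify a scalar $y$ with $y\mathbf e$.

### B.1 The loss

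Let $\gamma(r)=\operatorname{arsinh}(r^2/2)$, so that $r\gamma'(r)/2=\tanh\gamma(r)$. For $\beta=(u,v)$ and a constant $\Gamma$ fixed below, put
$$r=v-\tfrac\Gamma2\|\beta\|^2,\qquad s=\operatorname{arsinh}(ue^{-\gamma(r)}),\qquad A=e^{\gamma(r)}\cosh s.$$
The map $\beta\mapsto(s,r)$ is smooth, with Jacobian $I$ at the origin. From $A=(e^{2\gamma}+u^2)^{1/2}$ we get
$$A(\beta)=1+\tfrac12\|\beta\|^2-\tfrac\Gamma2v\|\beta\|^2+O(\|\beta\|^4). \tag{3}$$
For $|y|<1$ and $\theta(y)=\operatorname{artanh}y$,
$$\ell(\pm1,\beta)=e^{\gamma\mp s},\qquad \ell(y,\beta)=e^{\gamma}\,\frac{\cosh(s-\theta(y))}{\cosh\theta(y)}. \tag{4}$$

We use these formulas on a small open ball $B$ about $0$. To define $A$ globally, multiply $A-1-\frac12\|\beta\|^2$ by a rescaled smooth cutoff equal to $1$ on $B$ and supported in $2B$. By (3), $\frac12I\preceq\nabla^2A\preceq2I$ once $B$ is small enough in terms of $\Gamma$.

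For small $y$, the fit $b(y,0)$ has $(s,r)=(\theta(y),0)$. Its loss on $z=\pm1$ is $\ell_0(z,y)=e^{-z\theta(y)}$.

### B.2 The penalty

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1,10)$, and equal to $1$ on $[2,9]$. Let $w\ge0$ be $1$-periodic, $1$-Lipschitz and smooth off $\mathbb Z$, with $w(x)=|x|$ for $|x|\le1/4$. Set
$$W(s,q)=\sum_{h\in\{10^{-1},10^{-2},\dots\}}(1-e^{-1/h})\,h\,\chi\Big(\frac qh\Big)\,w\Big(\frac{s-q}h\Big).$$
The summands have disjoint supports, and $W=0$ for $q\le0$. Near any point with $q>0$, $W$ is the maximum of at most two smooth branches that agree at that point. There each branch satisfies
$$|W|\le Cq,\qquad\|\nabla W\|\le C,\qquad\|\nabla^2W\|\le C/q,\qquad|W_s|<1.$$

In particular $q\mapsto qe^{W(s,q)/2}$ is strictly increasing near $0$. Define $q(s,r)$ and the penalty by
$$r=q\,e^{W(s,q)/2},\qquad\pi=-q=-r+\psi.$$
Here $0\le\psi\le Cr^2$, and $\psi=0$ for $r\le0$. For $r>0$, $\pi$ is locally the maximum of the smooth branches obtained from those of $W$. Implicit differentiation in $(s,r)$ gives, on each branch,
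$$\pi_s=-\tfrac r2W_s\,\pi_r,\qquad\|\nabla\psi\|\le Cr,\qquad\|\nabla^2\psi\|\le C, \tag{5}$$
with $C$ independent of $\Gamma$.

As a function of $\beta$, $-r$ has Hessian $\Gamma I$. Choose $\Gamma$ large and then $B$ small. By (5) and the chain rule, at every point of $B$ the function $\pi-\frac12\|\beta\|^2$ is touched from below by a smooth function with positive definite Hessian. (Use a branch if $r>0$, and $-r$ if $r\le0$.) A continuous function with this property is convex. Otherwise, after subtracting an affine function, it would have an interior maximum on some segment, and so would the touching function.

Extend $\pi-\frac12\|\beta\|^2$ to $\mathbb R^2$ as the supremum of its tangent planes over $B$. Then $\pi$ is finite and strongly convex. Its subgradients in $B$ have norm at least $1/2$, so its minimizer lies outside $B$. It is differentiable where $r=0$. This proves Assump. 1 and (i).

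### B.3 Regularization increases every held-out loss

By (5), each subgradient $g$ of $\pi$ in $B$, expressed in $(s,r)$ coordinates, satisfies
$$g_r=-1+O(|r|),\qquad g_s=-\tfrac r2\kappa g_r\quad\text{for some }|\kappa|<1.$$
We have $\kappa=W_s$ off the kinks, and take $\kappa=0$ when $r\le0$.

**Lemma 6 (Held-out comparison).** *Suppose $\beta\in B$, $g\in\partial\pi(\beta)$ and $\nabla A(\beta)+tg=y\mathbf e$, where $t\in\mathbb R$ and $|y|<1$. Then $\ell(z,\beta)\ge\ell_0(z,y)$ for both $z=\pm1$. If $t>0$, both inequalities are strict and $r\asymp t$ uniformly for $|y|\le1/2$. If $\kappa=-z(1-\varepsilon)$, then $\ell(z,\beta)=(1+O(\varepsilon))\,\ell_0(z,y)$.*

*Proof.* Write $\ell=\ell(y,\beta)$ and $\theta=\theta(y)$. By (4), the hypothesis reads
$$\ell\tanh(s-\theta)+tg_s=0,\qquad\ell\gamma'(r)+tg_r=0.$$
The second equation gives $r>0$ and $r\asymp t$ when $t>0$. Together they give $\tanh(s-\theta)=-\kappa\tanh\gamma$. The remaining claims follow from $\ell(z,\beta)/\ell_0(z,y)=e^{\gamma-z(s-\theta)}$. ∎

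There is a constant $\lambda_0>0$ such that all exact and approximate fits lie in $B$ when $\lambda\le\lambda_0$, $|\bar z|\le c$ and $n$ is large. By Lemmas 6 and 1(b), the training loss at any $\lambda\ge\lambda_0$ exceeds its minimum by a constant. So (2) places both minimizers below $\lambda_0$, and then below $C/\sqrt n$. Lemma 6 gives $\mathrm{CV}(\lambda)>\mathrm{CV}(0)$ for $0<\lambda\le\lambda_0$. Thus $\lambda_{\rm CV}=0$.

### B.4 Expansion of ProxACV

From now on $\lambda\le C/\sqrt n$, and $o(\cdot)$ refers to $\max(1/n,|\bar z|)\to0$, uniformly in $\lambda$. All fits are $o(1)$.

For $z=\pm1$, let $y_z=\bar z-z/n+o(1/n)$ be the leave-one-out mean, $\tilde\beta_z$ the approximate fit, and $\Delta_z=\tilde\beta_z-\hat\beta=O(1/n)$. By Lemma 1(c) and (3), in $(u,v)$ coordinates,
$$\nabla A(\tilde\beta_z)+\lambda'g=y_z\mathbf e+\rho,\qquad\rho_u=-\Gamma\Delta_{z,u}\Delta_{z,v}+o(n^{-2}),\qquad\rho_v=O(n^{-2}),$$
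where the subgradient is $g=(0,-1)+o(1)$. Subtract $(\rho_v/g_v)g$ from both sides. Lemma 6 then applies with $y=y_z+\rho_u+o(n^{-2})$. Since $\partial_y\ell_0(z,y)=-z+o(1)$, averaging over the sample gives
$$\mathrm{ProxACV}(\lambda)\ge\mathrm{CV}(0)+\frac\Gamma2\sum_{z=\pm1}z\,\Delta_{z,u}\Delta_{z,v}+o(n^{-2}). \tag{6}$$
Equality holds if $\kappa=-z(1-o(n^{-2}))$ at both approximate fits.

Write subgradients as $-\nabla r+p$, so that $\|p\|\le C|r|$. Each fit under consideration solves $\nabla A(\beta)+\lambda(-\nabla r+p)=y\mathbf e+o(1/n)$, where $y$ is its mean. Subtracting these equations for two fits at distance $O(1/n)$ yields
$$\beta_1-\beta_2=(y_1-y_2)\mathbf e-\lambda(p_1-p_2)+o(1/n). \tag{7}$$
As $|r|\le C(\lambda+1/n)$, we get $|\Delta_{z,v}|\le C\lambda^2+o(1/n)$. Therefore
$$\mathrm{ProxACV}(\lambda)\ge\mathrm{CV}(0)-C\lambda^2/n+o(n^{-2}). \tag{8}$$

### B.5 A kink that ProxACV prefers

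Let $h$ be the power of ten in $(n^{-1/2}/1000,\,n^{-1/2}/100]$. Put $y^\circ=\bar z+1/(2n)$. Choose $r^\circ\in[4h,5h)$ and $j\in\mathbb Z$ with $\theta(y^\circ)-r^\circ=jh$.

The point $\beta^\circ$ with $(s,r)=(\theta(y^\circ),r^\circ)$ lies on a kink. Its two branches have opposite signs of $W_s$, so some subgradient there has $g_s=0$. Hence $\beta^\circ=b(y^\circ,\lambda^\circ)$ for some $\lambda^\circ=(1+o(1))r^\circ$. The number $\omega=n(\lambda^\circ)^2$ eventually lies in $[10^{-5},10^{-2}]$.

Within distance $O(1/n)$ of $\beta^\circ$ we have $W=(1-e^{-1/h})|s-q-jh|$. Differentiating $\psi=q(e^{W/2}-1)$ gives
$$p=\sigma\,\frac{\lambda^\circ}2\,(1,-1)+o(\lambda^\circ),$$
where $\sigma=\operatorname{sign}(s-r-jh)$ off the kink and $|\sigma|\le1$ on it. By (7), a fit with mean $y$ at level $\lambda^\circ$ has
$$\big|(s-r-jh)-(y-y^\circ)\big|\le(2\omega+o(1))/n.$$
For $\hat\beta$, $\tilde\beta_{+1}$ and $\tilde\beta_{-1}$, the values of $n(y-y^\circ)$ tend to $-\frac12$, $-\frac32$ and $\frac12$. These fits are therefore at distance at least $c/n$ from the kink, with $\sigma=-1$, $-1$ and $+1$ respectively. Applying (7) again,
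$$n\Delta_{+1}=(-1,0)+o(1),\qquad n\Delta_{-1}=(1-\omega,\omega)+o(1).$$

Also $\kappa=-z(1-e^{-1/h})$ at $\tilde\beta_z$, so (6) is an equality:
$$\mathrm{ProxACV}(\lambda^\circ)=\mathrm{CV}(0)-\frac{\Gamma\omega(1-\omega)}{2n^2}+o(n^{-2}).$$
Comparison with (8) gives $\lambda_{\rm PACV}\ge c/\sqrt n$ once $1/n$ and $|\bar z|$ are below a fixed constant. Since $r\asymp\lambda$ along the path, (ii) follows.

Finally, the two ratios $\ell(z,\hat\beta(\lambda_{\rm PACV}))/\ell_0(z,\bar z)$ are at least $1$, and their product is $e^{2\gamma}\ge1+c/n$. Each label has test probability at least $1/4$, which proves (iii). ∎

## C Proof of Corollary 3: Path-local selection failure

Fix a large $n$. Let $\mathcal S$ be the finite set of exact leave-one-out fits at $\lambda^\circ$, over all samples in Thm. 2. Each lies within $O(n^{-2})$ of its approximate fit, hence on the same side of the kink and at distance at least $c/n$ from it. By Lemma 6,
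$$\mathrm{CV}(\lambda^\circ)\le\mathrm{CV}(0)+Ce^{-100\sqrt n}.$$

On the closed ball of radius $n^{-3}$ about a point of $\mathcal S$, $\pi$ is smooth with bounded Hessian. If a point of this ball equals $b(y,t)$ for a scalar $y$, then $y=A_u-A_v\pi_u/\pi_v$ at that point. So $y$ is within $Cn^{-3}$ of a leave-one-out mean $2N/(n-1)-1$ with $0<N<n-1$. Such a mean is at distance at least $2/n^2$ from every full-sample mean. Thus these balls miss all full-data paths.

Choose a smooth $\phi$ supported in their union, equal to $1$ near $\mathcal S$, with $m$-th derivatives $O(n^{3m})$. Put $A_n=A-e^{-\sqrt n}\phi$. Any fit at which $\nabla\phi=0$ is unchanged. Hence the two problems have the same paths and the same derivatives along them.

For $A_n$, the CV score at $\lambda^\circ$ drops by $e^{-\sqrt n}$, so it falls below $\mathrm{CV}(0)$. For $\lambda\le c/\sqrt n$ with $c$ small, the leave-one-out fits have $r\le h$ and avoid the balls, so the score is unchanged and at least $\mathrm{CV}(0)$. Thus CV selects $\hat\beta(0)$ for $A$, and only estimators at distance at least $c/\sqrt n$ from $\hat\beta(0)$ for $A_n$.

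A path-local rule has the same output distribution on both problems. The triangle inequality finishes the proof. ∎

## D Proof of Thm. 4: ProxACV-CV selection lower bound

An invertible affine change of $z$, with the dual linear change of $\beta$, alters $K$ and distances only by constants. So we may assume that the first coordinate of $z$ has mean $0$ and variance $1$, and that the next two vanish. Further coordinates receive a quadratic loss and no penalty, which adds a constant to each criterion. Hence take $z$ scalar and $\beta=(u,v)\in\mathbb R\times\mathbb R^2$.

### D.1 A typical event

Write $\xi_i=z_i-\bar z$, $I_L=[-L/\sqrt n,L/\sqrt n]$ and $m(y)=e^{\sqrt n\,y}/n$. With $\zeta=\sqrt n/(n-1)$, define
$$Z=\frac1n\sum_i\{m(y_i)+(z_i-y_i)m'(y_i)\}=\frac{m(\bar z)}n\sum_ie^{-\zeta\xi_i}(1+n\zeta\xi_i).$$
Since $\sum_i\xi_i=0$ and $\max_i|\xi_i|=o_P(\sqrt n)$, Taylor expansion gives
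$$Z=m(\bar z)\Big\{1-\frac1n\sum_i\xi_i^2+O_P(n^{-1/2})\Big\}=O_P(n^{-3/2}).$$

Choose $L$ large, set $T=e^{-L}/2$, and then choose $D$ large. For large $n$, with probability at least $1-\eta$,
$$\bar z,y_1,\dots,y_n\in I_{L-3},\qquad\tfrac12\le\tfrac1n\textstyle\sum_i\xi_i^2\le2,\qquad|Z|\le\tfrac12DTn^{-3/2}. \tag{9}$$

### D.2 Nested convex sets

Let $a>0$ be a small absolute constant, and put $\delta=an^{-1/4}/(7\sqrt D)$. For $\tau\in[0,T]$ and $y\in I_L$, define
$$M_\tau(y)=\tau m(y)+q(\tau),\qquad q(\tau)=Dn^{-3/2}\tau(\tau-T)+a^{3/2}n^{-2}\sin(\tau/\delta).$$
We have $q(0)=0$ and $|q'|\le Cn^{-3/2}$. Hence $M_\tau=(1+o(1))\tau m$ and $\partial_\tau M_\tau\ge c/n$. Also $0\le M_\tau''\le\frac12$ and $0\le M_\tau'\le1/(2\sqrt n)$.

Put $U_\tau(y)=y-M_\tau'(y)$. For $u\in I_{L-1}$, define $g_\tau(u)\ge0$ by
$$g_\tau(u)^2=\max_{y\in I_L}\{2M_\tau(y)-(y-u)^2\}.$$
The maximizer solves $U_\tau(y)=u$, and there $g_\tau^2=2M_\tau-(M_\tau')^2\asymp\tau/n$. For $\tau>0$,
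$$g_\tau'(u)=\{2M_\tau/(M_\tau')^2-1\}^{-1/2}.$$
This increases with $y$, because $\tau m+2q>0$. So $g_\tau$ is convex.

The bounds $\partial_\tau M_\tau\ge c/n$ and $g_\tau^2\le C/n$ give $c_1>0$ such that $g_\sigma^2\le g_\tau^2\{1-c_1(\tau-\sigma)\}$ for $\sigma\le\tau$. Set
$$\vartheta(\tau)=\sqrt{c_1\delta/2}\,\sin(\tau/\delta),\qquad\nu_\tau=(\cos\vartheta(\tau),\sin\vartheta(\tau)).$$
Then $(\vartheta(\tau)-\vartheta(\sigma))^2\le c_1(\tau-\sigma)$. Using $\cos^2x\ge1-x^2$, we obtain
$$g_\tau(u)\langle\nu_\tau,\nu_\sigma\rangle\ge g_\sigma(u)\qquad(\sigma\le\tau). \tag{10}$$

Define decreasing closed convex sets and points by
$$\mathcal C_\tau=\{(u,v):u\in I_{L-1},\ \langle v,\nu_\sigma\rangle\ge g_\sigma(u)\text{ for all }\sigma\in[0,\tau]\},$$
$$p_\tau(y)=\big(U_\tau(y),\ g_\tau(U_\tau(y))\,\nu_\tau\big)\qquad(y\in I_{L-2}).$$
By (10), $p_\tau(y)\in\mathcal C_\tau$. Every point of $\mathcal C_\tau$ has squared distance at least $(u-y)^2+g_\tau(u)^2\ge2M_\tau(y)$ from $y\mathbf e$, with equality at $p_\tau(y)$. Thus $p_\tau(y)$ is the projection of $y\mathbf e$ onto $\mathcal C_\tau$.

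### D.3 The penalty and the loss

Let $\operatorname{prox}_t(y)$ denote the fit (1) for $A=\frac12\|\beta\|^2$. We claim that there are a convex $\pi$ and a surjection $\tau:[0,1]\to[0,T]$ with
$$\|\operatorname{prox}_t(y\mathbf e)-p_{\tau(\lambda)}(y)\|\le n^{-3}\quad\text{for }y\in I_{L-2},\ t\in[\lambda,2\lambda]. \tag{11}$$

Put $\tau_j=T\min(j/N,1)$, $\lambda_0=0$, and $\lambda_j=\varepsilon^{2N-2j}$ for $j\ge1$. Take
$$\pi=\sum_{i=1}^N\varepsilon^{2i-2N-1}\operatorname{dist}(\cdot,\mathcal C_{\tau_i}),$$
and let $\tau(\cdot)$ interpolate the values $\tau(\lambda_j)=\tau_j$ linearly.

In $\lambda_j\pi$, the terms $i\le j$ have weights at least $1/\varepsilon$. For small $\varepsilon$, these terms alone give exactly the fit $p_{\tau_j}(y)$. The other terms sum to an $N\varepsilon$-Lipschitz function and move the fit by at most $N\varepsilon$.

If $\lambda\in[\lambda_j,\lambda_{j+1}]$, then $t\in[\lambda_j,\lambda_{j+2}]$. Lemma 1(b) bounds the squared distance between the fits at $t$ and $\lambda_j$ by $2(M_{\tau_{j+2}}-M_{\tau_j})(y)+O(N\varepsilon)$. As $p_\tau(y)$ is uniformly continuous in $(\tau,y)$, taking $N$ large and then $\varepsilon$ small proves (11).

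Let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\omega=n/a$, set
$$A=\tfrac12\|\beta\|^2+R,\qquad R(\beta)=-\omega^{-3}\cos(\omega u)\,\chi(\omega v_2).$$
Then $\|\nabla^jR\|\le C_0\,\omega^{j-3}$ for $j\le3$, with $C_0$ absolute. The point $p_T(0)=O(n^{-1/2})$ minimizes $\pi$. So Assump. 1 holds with an absolute $K$ for large $n$.

### D.4 The choice made by CV

Work on the event (9). The quadratic part of the held-out loss at $p_\tau(y)$ is
$$H_i(y)=\tfrac12\|p_\tau(y)\|^2-z_iU_\tau(y)=M_\tau(y)+(z_i-y)M_\tau'(y)+\tfrac12y^2-z_iy.$$
Thus $F(\tau)=\frac1n\sum_iH_i(y_i)$ equals $\tau Z+q(\tau)$ plus a constant. Completing the square,
$$F(\tau)=F_*+Dn^{-3/2}(\tau-\tau_*)^2+a^{3/2}n^{-2}\sin(\tau/\delta),\qquad\tau_*\in[T/4,3T/4]. \tag{12}$$
The quadratic term is at most $a^2n^{-2}$ when $|\tau-\tau_*|\le7\delta$.

Every exact fit satisfies $b(y,t)=\operatorname{prox}_t(y\mathbf e-\nabla R(b(y,t)))$. By (11), it is within $C_0a^2n^{-2}+n^{-3}$ of $p_{\tau(\lambda)}(y)$. For large $n$ this gives
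$$|\mathrm{CV}(\lambda)-F(\tau(\lambda))|\le C_1a^2n^{-2},$$
with $C_1$ absolute.

Compare $\lambda_{\rm CV}$ with a point within $7\delta$ of $\tau_*$ at which the sine is $-1$. If $(2C_1+1)\sqrt a\le\frac12$, then $\tau=\tau(\lambda_{\rm CV})$ satisfies $\sin(\tau/\delta)\le-\frac12$ and $\tau-\tau_*=o(1)$. Consequently
$$v_2(\hat\beta(\lambda_{\rm CV}))\le-c\,n^{-1/2}\sqrt\delta\le-c\,n^{-5/8}. \tag{13}$$

### D.5 The choice made by ProxACV

If $v_2(\hat\beta(\lambda))\le0$, then $\nabla R$ and $\nabla^2R$ vanish at $\hat\beta(\lambda)$. In that case $\tilde\beta_{-i}=\operatorname{prox}_{\lambda'}(y_i\mathbf e)$, so
$$\mathrm{ProxACV}(\lambda)\ge F_*-(a^{3/2}+o(1))\,n^{-2}. \tag{14}$$

We exhibit a smaller score. Within $7\delta$ of $\tau_*$ there is an interval of length $\delta$ on which $\sin(\tau/\delta)\ge\frac12$. Across it, $\omega U_\tau(\bar z)$ changes by $\omega\delta m'(\bar z)\ge cn^{1/4}$. Choose $\tau=\tau(\lambda)$ in this interval with $\cos(\omega U_\tau(\bar z))=1$.

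Then $\hat\beta=p_\tau(\bar z)+O(n^{-2})$ and $\omega\hat v_2>1$. Hence $\nabla R(\hat\beta)=O(n^{-3})\mathbf e$ and $\nabla^2R(\hat\beta)=(1+o(1))\frac an\mathbf e\mathbf e^\top$. It follows that $\tilde\beta_{-i}=\operatorname{prox}_{\lambda'}(\tilde y_i\mathbf e)$, where
$$\tilde y_i=y_i-(1+o(1))\tfrac an(\tilde u_i-\hat u)+O(n^{-3}).$$

Lemma 1(d) gives $\tilde y_i-y_i=O((1+|\xi_i|)n^{-2})$, so $\tilde y_i\in I_{L-2}$. By (11) and $\frac12\le U_\tau'\le1$,
$$\tilde u_i-\hat u=-\frac{\alpha_i\xi_i}{n-1}+O((1+|\xi_i|)n^{-2})\quad\text{for some }\alpha_i\in[\tfrac12,1].$$
Since $H_i'(y)=-(z_i-y)U_\tau'(y)$, the mean value theorem yields
$$H_i(\tilde y_i)-H_i(y_i)\le-(1+o(1))\frac{a\xi_i^2}{4n^2}+O((1+\xi_i^2)n^{-3}).$$

Averaging, and using (9), (11), (12) and $R=O(n^{-3})$, we find
$$\mathrm{ProxACV}(\lambda)\le F_*+(a^2+a^{3/2}-a/8+o(1))\,n^{-2}.$$
For $a\le10^{-3}$ and large $n$, this is below the bound (14). So $v_2(\hat\beta(\lambda_{\rm PACV}))>0$, and (13) completes the proof. ∎

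## E Proof of Thm. 5: Gaussian ProxACV-CV selection error

By (2) we may assume $n$ is large. Call an event *negligible* if its probability is $O(n^{-p})$ for every $p$. By (2) and Cauchy–Schwarz, such events contribute $O(n^{-2})$ to $\mathbb E\,\mathrm{Gap}^2$.

Write $z_i=\mu+SG_i$ with independent $G_i\sim N(0,I_k)$, and let $\xi_i=G_i-\bar G$. The vector $\xi=(\xi_i)_i$ is standard Gaussian on $\mathcal H=\{\sum_i\xi_i=0\}$ and is independent of $\bar z$.

Discard the negligible event $\|\bar z-\mu\|>1$, and condition on $\bar z$. For large $C$, the event $\mathcal E_0=\{\frac1n\sum_i\|\xi_i\|^4\le C\}$ has negligible complement. On $\mathcal E_0$ we have $Q\le C$ and $\max_i\|\xi_i\|\le n-1$.

### E.1 Reduction to finitely many candidates

Put $L=\ell(\bar z,\cdot)$ and
$$\mathcal T=\{\lambda\in\Lambda:L(\hat\beta(\lambda))-L(\hat\beta(0))\le C/n\}.$$
This set does not depend on $\xi$. By (2), it contains both minimizers on $\mathcal E_0$. For $\lambda\in\mathcal T$ and $w\in\mathbb R^k$, define
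$$\beta_\lambda(w)=b\Big(\bar z-\frac{Sw}{n-1},\lambda'\Big),$$
$$f_\lambda(w)=n\{L(\beta_\lambda(w))-L(\beta_\lambda(0))-\langle Sw,\beta_\lambda(w)-\beta_\lambda(0)\rangle\}.$$
Because $\sum_i\xi_i=0$,
$$F_\lambda(\xi):=n\,\mathrm{CV}(\lambda)=nL(\beta_\lambda(0))+\frac1n\sum_if_\lambda(\xi_i).$$

By Lemma 1, $\beta_\lambda$ is $C/n$-Lipschitz and $\|\beta_\lambda(0)-\hat\beta(\lambda)\|\le C/n$. Thus $\|\nabla L(\beta_\lambda(0))\|\le Cn^{-1/2}$, and $f_\lambda$ is locally Lipschitz with
$$f_\lambda(0)=0,\qquad\|\nabla f_\lambda(w)\|\le C(n^{-1/2}+\|w\|)\quad\text{a.e.} \tag{15}$$

Take an $n^{-2}$-net $\mathcal Y$ of $\{\bar z+Sw:\|w\|\le1\}$ with at most $Cn^{2k}$ points. The function $\lambda\mapsto\sum_{y\in\mathcal Y}\ell(y,b(y,\lambda'))$ is a sum of nondecreasing terms, each with range at most $C$. Split its range into intervals of length $n^{-4}$, and select one point of $\mathcal T$ from each preimage that meets $\mathcal T$. This gives a set $\mathcal T_0$ of at most $Cn^{2k+4}$ points that does not depend on $\xi$.

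By Lemma 1(a,b), each $\lambda\in\mathcal T$ has a representative in $\mathcal T_0$ whose fit is within $Cn^{-2}$ of $\beta_\lambda(w)$ for all $\|w\|\le n-1$. By Lemma 1(e), on $\mathcal E_0$ the representatives of both minimizers belong to
$$\mathcal N=\{\lambda\in\mathcal T_0:F_\lambda\le\min_{\mathcal T_0}F+\epsilon\},\qquad\epsilon=C/n.$$
Write $\operatorname{osc}$ for the maximum minus the minimum over $\lambda\in\mathcal N$. Lemma 1(b) gives, on $\mathcal E_0$,
$$n\,\mathrm{Gap}^2\le C\Big\{\frac1n+\operatorname{osc}\frac1n\sum_if_\lambda(\xi_i)\Big\}. \tag{16}$$

### E.2 Decomposition into scales

Let $G\sim N(0,I_k)$. Let $\mathcal R$ be the set of $r=2^{-j}$, $j\ge0$, with $r>n^{-1/(k+4)}$. Put
$$Y_r(w)=(1+\|w/r\|^2)\,e^{-\|w\|^2(r^{-2}-1)/2}.$$

**Lemma 7 (Residual concentration).** *If $r\in\mathcal R$ and $|\phi|\le Y_r$ a.e., then, except with probability $Ce^{-\log^2n}$,*
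$$\Big|\frac1n\sum_i\phi(\xi_i)-\mathbb E\phi(G)\Big|\le Cr^{k/2}n^{-1/2}\log n.$$

*Proof.* A change of variables gives, for integers $m\ge1$,
$$\mathbb EY_r(G)^m\le r^k\,\mathbb E(1+\|G\|^2)^m\le r^kC^mm!.$$
For independent arguments, the claim is therefore Bernstein's inequality, since $nr^k\ge\log^2n$.

Any $m\le2n/3$ of the residuals have joint covariance at most $I$, with determinant $(1-m/n)^k$. Their density is thus at most $3^{k/2}$ times the independent standard Gaussian density. Apply the independent bound to each half of the sample. ∎

Define $\alpha_r(\lambda)=\mathbb Ef_\lambda(rG)-\mathbb Ef_\lambda(rG/2)$. By (15), $|\alpha_r|\le Cr^2$ and $|f_\lambda|\le CY_1$. Apply Lemma 7 to each $\lambda\in\mathcal T_0$, and telescope $\mathbb Ef_\lambda(G)$. Outside a negligible event, (16) becomes
$$n\,\mathrm{Gap}^2\le C\Big\{\frac{\log n}{\sqrt n}+n^{-2/(k+4)}+\sum_{r\in\mathcal R}\operatorname{osc}\alpha_r\Big\}. \tag{17}$$

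### E.3 Near ties at one scale

Fix $r\in\mathcal R$, and put $a_r=n^{-1/4}r^{1-k/4}$. Define
$$X(w)=w\int_{r/2}^rs^{-k-1}e^{-\|w\|^2(s^{-2}-1)/2}\,ds.$$
Then $\mathbb EX(G)=0$ and
$$\mathbb E\langle\nabla f_\lambda(G),X(G)\rangle=\int_{r/2}^r\mathbb E\langle\nabla f_\lambda(sG),G\rangle\,ds=\alpha_r(\lambda).$$
Direct estimation and (15) give
$$\|X\|+|\langle\nabla f_\lambda,X\rangle|\le Cr^{1-k}Y_r,\qquad\|\nabla X\|\le Cr^{-k}Y_r.$$

Let $V(\xi)=(X(\xi_i)-\bar X)_i$, where $\bar X=\frac1n\sum_iX(\xi_i)$. This vector field is tangent to $\mathcal H$. Almost surely, the derivative of $F_\lambda$ along it is
$$\partial_VF_\lambda=\frac1n\sum_i\langle\nabla f_\lambda(\xi_i),X(\xi_i)\rangle-\Big\langle\frac1n\sum_i\nabla f_\lambda(\xi_i),\bar X\Big\rangle.$$
Lemma 7 and a union bound provide an event $\mathcal E\subseteq\mathcal E_0$, with negligible complement, on which (17) holds and, for all $r\in\mathcal R$ and $\lambda\in\mathcal T_0$,
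$$|\partial_VF_\lambda-\alpha_r(\lambda)|\le Cr^{1-k/2}n^{-1/2}\log n\le a_r/4. \tag{18}$$
The last step uses $nr^k\ge n^{4/(k+4)}$.

We use two standard Gaussian facts (Nualart, 2006, Sec. 1.3). Let $\delta V=\langle\xi,V\rangle-\operatorname{div}_{\mathcal H}V$. For bounded, locally Lipschitz $\Psi$ with polynomially bounded gradient,
$$\mathbb E\,\partial_V\Psi=\mathbb E[\Psi\,\delta V],\qquad\mathbb E(\delta V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_{\rm F}^2. \tag{19}$$
The bounds on $X$ and $\nabla X$ make the last expression at most $Cnr^{-k}$.

For $a\ge a_r$ and $l\in\mathbb Z$, consider
$$\mathcal T^-=\{\lambda\in\mathcal T_0:\alpha_r(\lambda)\le la\},\qquad\mathcal T^+=\{\lambda\in\mathcal T_0:\alpha_r(\lambda)\ge(l+1)a\}.$$
Both sets are nonempty for at most $Cr^2/a$ values of $l$. For these, put
$$H_l=\min_{\mathcal T^+}F_\lambda-\min_{\mathcal T^-}F_\lambda.$$
Almost everywhere, the gradient of each minimum equals that of a minimizing $F_\lambda$. By (18), $\partial_VH_l\ge a/2$ almost surely on $\mathcal E$.

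Apply (19) with $\Psi$ equal to $H_l$ clipped to $[-2\epsilon,2\epsilon]$. By (15), $\partial_VH_l$ has second moment bounded by a polynomial in $n$. So $\mathcal E^c$ contributes at most $1/n$ in absolute value, by Cauchy–Schwarz. Therefore
$$\frac a2\,\mathbb P(|H_l|\le\epsilon,\ \mathcal E)\le C\epsilon\sqrt{nr^{-k}}+\frac1n\le Cn^{-1/2}r^{-k/2}.$$

If $\operatorname{osc}\alpha_r\ge2a$, then $\mathcal N$ meets both $\mathcal T^-$ and $\mathcal T^+$ for some $l$, which forces $|H_l|\le\epsilon$. Summing over $l$ gives
$$\mathbb P(\operatorname{osc}\alpha_r\ge2a,\ \mathcal E)\le Ca_r^2/a^2\qquad(a\ge a_r).$$
Integrating this tail yields $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{osc}\alpha_r]\le Ca_r$.

### E.4 Summing over scales

Taking expectations in (17), and then averaging over $\bar z$, we obtain
$$n\,\mathbb E\,\mathrm{Gap}^2\le C\Big\{\frac{\log n}{\sqrt n}+n^{-2/(k+4)}+n^{-1/4}\sum_{r\in\mathcal R}r^{1-k/4}\Big\}.$$
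The right side is $O(n^{-1/4})$ for $k\le3$, $O(n^{-1/4}\log n)$ for $k=4$, and $O(n^{-2/(k+4)})$ for $k\ge5$. ∎
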